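# A universal local max norm for matrix reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace norm, the max norm and the local max norms between them are the standard convex regularizers for matrix reconstruction. We ask whether some other tractable regularizer could give a better learning guarantee, and show that for sparse observations it cannot, up to a constant factor. Under uniform sampling, one explicit local max norm competes with every permutation-invariant class of bounded matrices. Its excess error is at most a constant times the Rademacher complexity of the best semidefinite relaxation of the class, plus the rank-one rate. The relaxation may depend on the sampled locations, and it may have exponential size when the sample size is linear. For non-uniform product sampling, the same holds for a sum of local max norms over dyadic blocks. We also show that every local max norm is the exact leading constant in the optimal tractable complexity of a natural matrix class.

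## 1 Introduction

To reconstruct an $n\times m$ matrix from a few of its entries, one assumes some structure and relaxes it to a convex constraint. Low rank is relaxed to the trace norm or the max norm [2], and weighted trace norms correct for non-uniform sampling [3, 4]. Foygel, Srebro and Salakhutdinov [1] placed all of these in one family, the local max norms, and found members that improve on the earlier ones.

Their work leaves open how far such improvements can go. There are many other models, such as clustered users, monotone preferences and low sign rank, and each has many possible relaxations. A relaxation designed for the model might be expected to beat any generic norm.

In this paper, we show that a single estimator built from local max norms matches the Rademacher complexity guarantees of all these relaxations at once. The model need only be bounded and indifferent to the names of the rows and columns. Full proofs are in the Supplementary Materials.

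**Notation.** We take $s\ge n\ge m\ge2$, and write $\Delta_I$ for the simplex on a set $I$. We observe $s$ i.i.d. triples $(i_t,j_t,y_t)$. The location $(i,j)$ has probability $p_iq_j$, where the marginals $p,q$ are known, positive and sorted in decreasing order. The rating $y_t\in[-1,1]$ has an arbitrary law given its location; for instance, $y_t=Y_{i_tj_t}$. Let $S$ be the list of sampled locations, and set
$$L(X)=\mathbb E|y_1-X_{i_1j_1}|,\qquad \widehat L(X)=\frac1s\sum_t|y_t-X_{i_tj_t}|,\qquad d=s\cdot\max\{p_1,q_1\}.$$
Thus $d\ge s/m$ is the largest expected number of observations in a row or column. We write $\langle M,X\rangle_{\mathbf p}=\sum_{ij}p_iq_jM_{ij}X_{ij}$ and $\|X\|_{1,\mathbf p}=\sum_{ij}p_iq_j|X_{ij}|$. For a weight vector $r$, the symbol $r^{1/2}$ means $\operatorname{diag}(r)^{1/2}$. The letter $C$ denotes absolute constants.

### 1.1 Local max norms

Let $\|X\|_{\mathrm{tr}(r,c)}=\|r^{1/2}Xc^{1/2}\|_{\mathrm{tr}}$. For $\mathcal R\subseteq\Delta_{[n]}$ and $\mathcal C\subseteq\Delta_{[m]}$, the local max norm is
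$$\|X\|_{(\mathcal R,\mathcal C)}=\sup_{r\in\mathcal R,\,c\in\mathcal C}\|X\|_{\mathrm{tr}(r,c)}.$$
We use two facts about convex $\mathcal R,\mathcal C$ [1, Theorems 1 and 2]. The first is the factorization
$$\|X\|_{(\mathcal R,\mathcal C)}=\frac12\inf_{UV^\top=X}\Big(\sup_{r\in\mathcal R}\sum_ir_i\|U_{(i)}\|^2+\sup_{c\in\mathcal C}\sum_jc_j\|V_{(j)}\|^2\Big),\tag{1}$$
where $U_{(i)}$ is the $i$th row of $U$. For the second, let $\|u\|_{\mathcal R}^2=\sup_{r\in\mathcal R}\sum_ir_iu_i^2$, and let $K_G\le1.79$ be Grothendieck's constant. Then
$$\{X:\|X\|_{(\mathcal R,\mathcal C)}\le1\}\subseteq K_G\cdot\operatorname{Conv}\{uv^\top:\|u\|_{\mathcal R}=\|v\|_{\mathcal C}=1\}.\tag{2}$$

### 1.2 Tractable relaxations

A convex set has *size* at most $N$ if it is an affine image of an affine section of the $N\times N$ positive semidefinite cone. For a class $\mathcal F$ of matrices, define
$$\mathrm{Rad}_N(\mathcal F)=\mathbb E_S\ \inf_{K\supseteq\mathcal F,\ \mathrm{size}(K)\le N}\ \frac1s\,\mathbb E_\nu\sup_{X\in K}\sum_t\nu_tX_{i_tj_t},$$
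where $\nu$ is a vector of independent fair signs. The relaxation $K$ needs no symmetry. It may also depend on $S$, as an empirically weighted norm does.

This is the quantity on which the guarantees of [1, 2, 4] rest, optimized over all relaxations. It measures overfitting directly. If $K\subseteq[-1,1]^{n\times m}$ and the ratings are fair signs, the Rademacher complexity of $K$ equals the expected gap between the test and training errors of the best fit in $K$.

### 1.3 Earlier work

Combinations of trace and max norms appear in [1, 5, 6], with guarantees for classes defined by those norms or by rank. The statistical price of a relaxation is studied in [7], and for sum-of-squares tensor norms in [8]. For a fixed random constraint satisfaction problem, the sum-of-squares value is governed by distributions with bounded independence [9, 10]. We take from that line of work the idea of combining locally uniform constraints over a sparse random hypergraph.

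Lower bounds for arbitrary semidefinite relaxations begin with Lee, Raghavendra and Steurer [11]. Kothari and Lin [12] and Pelleriti and Pokutta [13] recently strengthened them to exponential bounds for approximation. We use the rank bound of [13] as a tool. Our contribution is to construct a hard distribution from an *arbitrary* bounded matrix, and to match its value with one estimator that does not know the matrix.

## 2 The universal local max norm

### 2.1 Uniform sampling

Let $\eta=\sqrt{n/s}$, and consider the local max norm with
$$\mathcal R=\{r\in\Delta_{[n]}:r_i\ge(1-\eta)/n\ \ \forall i\},\qquad \mathcal C=\{c\in\Delta_{[m]}:c_j\ge(1-\eta)/m\ \ \forall j\}.$$
For $n=m$, this lies in the family that [1, Section 2.3] relates to $(\beta,\tau)$-decomposability. We penalize it with a weight of order $\eta$. The precise estimator is the one-block case of the next definition.

### 2.2 Product sampling

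Let $I_\ell=\{2^\ell,\dots,2^{\ell+1}-1\}$ for $\ell\ge0$. Partition $[n]\times[m]$ by intersecting it with the *tall blocks* $I_\ell\times[2^{\ell+1}-1]$ and the *wide blocks* $[2^\ell-1]\times I_\ell$. Both have scale $k_B=2^\ell$. Under uniform sampling we may instead use the single block $[n]\times[m]$, with $k_B=n$. All our results hold for either choice.

For a block $B=I\times J$, set
$$P_B=p(I)q(J),\qquad \theta_B=\sqrt{k_B/s},\qquad \eta_B=\theta_B/\sqrt{P_B}.$$
Then $|I|,|J|\le2k_B$ and $\sum_B\theta_B\le7\sqrt{n/s}$. Call $B$ *active* if $P_B\ge2\theta_B$, in which case $\eta_B\le1/2$. For an active block, let $\|\cdot\|_B$ be the local max norm with
$$\mathcal R=\Big\{r\in\Delta_I:r_i\ge(1-\eta_B)\frac{p_i}{p(I)}\Big\},\qquad \mathcal C=\Big\{c\in\Delta_J:c_j\ge(1-\eta_B)\frac{q_j}{q(J)}\Big\}.$$
Writing $Z_B$ for the restriction of $Z$ to $B$, define
$$\widehat X\in\arg\min_Z\Big\{\widehat L(Z)+112\sum_{B\text{ active}}P_B\eta_B\|Z_B\|_B\Big\},\tag{3}$$
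subject to $\|Z_B\|_B\le1/\eta_B$ on active blocks and $Z_B=0$ on the others. This is a polynomial-size semidefinite program [1, Section 3], with no parameter to tune.

### 2.3 Universality

Our sparsity assumption is that, for a sufficiently large absolute constant $C_0$,
$$s\ge C_0\,d^5\log(Ns).\tag{4}$$
For uniform sampling of a square matrix, this allows $s\le n^{5/4-\epsilon}$ with $N=\exp(\Omega(n^{4\epsilon}))$. When $s=O(n)$, it allows $N=\exp(\Omega(n))$.

**Theorem 1.** *Assume (4). For every $\mathcal F\subseteq[-1,1]^{n\times m}$ that is closed under row and column permutations,*
$$\mathbb E\,L(\widehat X)\le\underbrace{\inf_{X\in\mathcal F}L(X)}_{\text{approximation error}}+\underbrace{C\,\mathrm{Rad}_N(\mathcal F)+C\sqrt{n/s}}_{\text{excess error}}.$$

The estimator depends on neither $\mathcal F$ nor $N$. If any tractable relaxation of $\mathcal F$ has complexity $\sqrt{kn/s}$ with $k\ge1$, then (3) already learns $\mathcal F$ at that rate. We may even take $\mathcal F$ to be the set of permutations of one matrix, so the comparison holds matrix by matrix.

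## 3 A structure theorem and a learning guarantee

Theorem 1 follows from the two results below, because $L(Z)\le L(X)+\|X-Z\|_{1,\mathbf p}$ and because (4) gives $d/s\le\sqrt{n/s}$.

### 3.1 Structure of tractable classes

The first result says that closeness to matrices of small trace norm is the only way to have a tractable relaxation of small complexity.

**Theorem 2.** *Under the assumptions of Theorem 1, for each $X\in\mathcal F$ there is a matrix $Z$ with*
$$\|X-Z\|_{1,\mathbf p}+\sum_B\theta_B\|Z_B\|_{\mathrm{tr}(p,q)}\le C\,\mathrm{Rad}_N(\mathcal F)+C\sqrt{n/s}.$$

The weights $p,q$ are not renormalized on each block.

*Proof sketch.* If no good $Z$ exists, duality gives a bounded matrix $M$ of small spectral norm that correlates with $X$. Each row of the sample picks a random row of $M$ and biases its signs towards it. The spectral bound lets us cancel the resulting pairwise correlations exactly. Hidden random swaps of columns then make the whole sign vector uniform on every small set of coordinates. These signs correlate with a permutation of $X$. By [13], any small relaxation must then correlate about as well with independent signs. ∎

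### 3.2 Learning guarantee

**Theorem 3.** *For any product distribution,*
$$\mathbb E\,L(\widehat X)\le\inf_{Z\in\mathbb R^{n\times m}}\Big\{L(Z)+224\sum_B\theta_B\|Z_B\|_{\mathrm{tr}(p,q)}\Big\}+C\Big(\sqrt{\frac ns}+\frac ds\Big).$$

*Proof sketch.* By (2), it is enough to control rank-one matrices. Our choice of $\eta_B$ bounds their entries at the level where a union bound over a net loses no logarithm. This is the "light pairs" threshold of Kahn and Szemerédi [17]. Conversely, removing an $\eta_B$ fraction of the rows and columns turns a trace norm bound into a bound on $\|\cdot\|_B$. ∎

The sum over blocks is at most $7\sqrt{n/s}\,\|Z\|_{\mathrm{tr}(p,q)}$, and it can be much smaller. If $Z$ is bounded, has rank $k$ and is supported on the $n'$ most frequent rows and columns, the sum is $O(\sqrt{kn'/s})$. The bound of [1, Theorem 3] can be of order $\sqrt{kn/s}$ for the same matrix.

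## 4 Examples

### 4.1 An exact meaning for every local max norm

Fix a table $W\in[-1,1]^{a\times b}$ of ratings between user types and movie types, and nonempty sets $\mathcal R\subseteq\Delta_{[a]}$ and $\mathcal C\subseteq\Delta_{[b]}$. Let $\mathcal F_W$ consist of the matrices
$$X_{ij}=\epsilon_i\delta_jW_{f(i)g(j)},\qquad \epsilon_i,\delta_j\in\{\pm1\},$$
where the type frequencies of $f:[n]\to[a]$ and $g:[m]\to[b]$ lie within $\ell_1$ distance $m^{-1/3}$ of $\mathcal R$ and $\mathcal C$.

**Theorem 4.** *Let sampling be uniform, with $n=\lceil m^\alpha\rceil$ and $s=\lceil m^\beta\rceil$ for fixed $1<\alpha<\beta<5/4$. If $N\ge n+m$ and $\log N=o(m^{5-4\beta})$, then*
$$\lim_{m\to\infty}\sqrt{s/n}\cdot\mathrm{Rad}_N(\mathcal F_W)=\|W\|_{(\mathcal R,\mathcal C)}.$$

Known type frequencies give a weighted trace norm, unknown frequencies give the max norm, and partial knowledge gives a general local max norm. For a $k\times k$ Hadamard table with unrestricted frequencies, the limit is $\sqrt k$. By counting, the unrelaxed class has complexity $O(\sqrt{n\log(2k)/s})$.

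### 4.2 Low sign rank

Let $\mathcal S_k$ be the class of $\pm1$ matrices that are sign patterns of real matrices of rank at most $k+1$. Its Rademacher complexity is $O(\sqrt{kn\log n/s})$, by the counting bound in [14]. Every tractable relaxation suffers a curse of dimensionality.

**Proposition 1.** *Suppose that $n=m$, sampling is uniform, (4) holds and $2^ks\le n^2$. Then*
$$\mathrm{Rad}_N(\mathcal S_k)\ge\frac1{Ck}\Big(\frac ns\Big)^{1/k}-\sqrt{\frac ns}.$$

### 4.3 Non-product sampling

No estimator satisfies Theorem 1 for all sampling distributions. Take $n=m=b^2$ and $s=n\lceil\log^2n\rceil$, and sample uniformly from the $b$ diagonal blocks of size $b\times b$.

Given a sign matrix $X$, relax its set of permutations by requiring each diagonal block to lie in the convex hull of the at most $n^{2b}$ ordered $b\times b$ submatrices of $X$. This relaxation has $\log N=O(b\log n)$, so (4) holds for large $n$. By counting, its complexity is $O(\sqrt{n\log n/s})=o(1)$.

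However, the sample covers a vanishing fraction of the support. When the ratings are the entries of a uniformly random $X$, every estimator therefore has expected error at least $1-o(1)$.

## 5 Summary

Under sparse product sampling, local max norms match the Rademacher complexity guarantee of every tractable relaxation of every bounded permutation-invariant class, up to a constant factor and the rank-one rate. For models with finitely many types and many more rows than columns, they give the exact constant. The comparison is with uniform convergence guarantees; we do not claim a risk lower bound for all polynomial-time algorithms. We do not know how far the range (4) can be extended.

# Supplementary Materials

## A Proof of Theorem 2

A random sign vector is *$D$-wise uniform* if every product of between $1$ and $D$ distinct coordinates has mean zero. We use two lemmas, proved below.

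**Lemma 1.** *Let $\mathcal F\subseteq[-1,1]^{n\times m}$ and $0<\varepsilon\le1/2$, and suppose $s\ge C\varepsilon^{-3/2}d^5\log(Ns)$. Fix a partition of the columns into groups of size one or two. Suppose that, given $S$, we have random $X'\in\mathcal F$, $z\in\{\pm1\}^s$ and $\delta\in\{\pm1\}^m$ such that:*

1. *the vectors $(z_t)_{t:i_t=i}$ are independent across rows $i$, and each is 3-wise uniform;*
2. *$\delta$ assigns one independent fair sign to each group, independently of $z$.*

*Then*
$$\mathrm{Rad}_N(\mathcal F)\ge\frac{1-\varepsilon}s\,\mathbb E\sum_t\delta_{j_t}z_tX'_{i_tj_t}-\frac C\varepsilon\sqrt{\frac{\log(Ns)}s}.$$
*The same holds with rows and columns exchanged.*

**Lemma 2.** *Let $(w_t,v_t)$, $t\in[s]$, be i.i.d. and take finitely many values, with $w_t\ge0$, $\|v_t\|_2\le1$ and $s\,\mathbb Ev_1v_1^\top\preceq I$. There is a set $T\subseteq[s]$, determined by these variables, such that the Gram matrix of $(v_t)_{t\in T}$ has norm at most $100$ and*
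$$\mathbb E\sum_{t\in T}w_t\ge\tfrac12s\,\mathbb Ew_1.$$

**The main inequality.** Fix $X\in\mathcal F$. Let $\ell$ range over a set of positive integers of the same parity, with $2^\ell\le n$. For each $\ell$, let $M^\ell\in[-1,1]^{n\times m}$ be supported on the rows in $I_\ell$, with
$$p^\top M^\ell=0,\qquad M^\ell q=0,\qquad \|p^{1/2}M^\ell q^{1/2}\|_{\mathrm{op}}\le\sqrt{2^\ell/s},\qquad\langle M^\ell,X\rangle_{\mathbf p}\ge0.\tag{5}$$
We will show that
$$\sum_\ell\langle M^\ell,X\rangle_{\mathbf p}\le C\,\mathrm{Rad}_N(\mathcal F)+C\sqrt{\log(Ns)/s}.\tag{6}$$

**Pairing the columns.** Let $\alpha_\ell=(1-2^{-\ell})^{2^{\ell-1}-1}\ge1/2$. For $u\in[m]$, consider the involution $j\mapsto j'=u-j\pmod m$, and put $\widetilde X_{aj}=X_{aj}-X_{aj'}$.

If $u$ is uniform, so is each $j'$. Since $M^\ell q=0$, we get $\mathbb E_u\langle M^\ell,\widetilde X\rangle_{\mathbf p}=\langle M^\ell,X\rangle_{\mathbf p}$. We may therefore fix $u$ so that
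$$\sum_\ell\alpha_\ell\langle M^\ell,\widetilde X\rangle_{\mathbf p}\ge\frac12\sum_\ell\langle M^\ell,X\rangle_{\mathbf p}.\tag{7}$$

Take the orbits of this involution as the groups, and draw $\delta$ independently of everything else. Define a column permutation by $\sigma(j)=j$ if $\delta_j=1$, and $\sigma(j)=j'$ otherwise. Then
$$\mathbb E_\delta[\delta_jX_{a\sigma(j)}]=\widetilde X_{aj}/2.\tag{8}$$

**Selecting observations.** Rows in $I_{\ell-1}$ will imitate rows in $I_\ell$. Fix $i\in I_{\ell-1}$. For $a\in I_\ell$, define
$$\mu_i(a,j)=\frac{p_a}{p_i}M^\ell_{aj},\qquad\gamma_{ij}=2^{-\ell}\sum_{a\in I_\ell}\mu_i(a,j)\big(\widetilde X_{aj}-\widetilde X_{ij}\big),$$
where terms with $a>n$ are zero. The marginals are sorted, so $|\mu_i(a,j)|\le1$. Since $p^\top M^\ell=0$ and $|I_{\ell-1}|=2^{\ell-1}$,
$$\sum_{i\in I_{\ell-1}}\sum_jp_iq_j\gamma_{ij}=\tfrac12\langle M^\ell,\widetilde X\rangle_{\mathbf p}.\tag{9}$$

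For this row $i$, set
$$w_t=\mathbf 1\{i_t=i\}(\gamma_{ij_t})_+,\qquad v_t=\mathbf 1\{i_t=i\}\,2^{-\ell/2}\big(\mu_i(a,j_t)\big)_{a\in I_\ell}.$$
Then $\|v_t\|_2\le1$. Also $s\,\mathbb Ev_1v_1^\top=s2^{-\ell}AA^\top$, where $A$ is obtained from $p^{1/2}M^\ell q^{1/2}$ by multiplying each row $a\in I_\ell$ by $\sqrt{p_a/p_i}\le1$. By (5), Lemma 2 applies. It gives a set $T_i$, from which we delete all $t$ with $w_t=0$. The remaining observations lie in row $i$, and their Gram matrix $\Gamma$ satisfies
$$\|\Gamma\|_{\mathrm{op}}\le100,\qquad\text{while}\qquad \frac1s\,\mathbb E\sum_{t\in T_i}\gamma_{ij_t}\ge\frac12\sum_jp_iq_j\gamma_{ij}.\tag{10}$$

**Drawing the signs.** Condition on $S$. Let $H$ be $\Gamma/400$ with its diagonal set to zero. It is a difference of two positive semidefinite matrices of norm at most $1/4$, so $\|H\|_{\mathrm{op}}\le1/4$.

We use Krivine's sine transform [15]. The operator norm is submultiplicative under entrywise products, so the entrywise sine satisfies $\|\sin[\pi H/2]\|_{\mathrm{op}}\le\sinh(\pi/8)<1$. Hence $I-\sin[\pi H/2]$ is a correlation matrix. For a centered Gaussian vector $g$ with this covariance, the arcsine formula gives
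$$\mathbb E[\operatorname{sign}(g_t)\operatorname{sign}(g_{t'})]=-H_{tt'}\qquad(t\ne t').$$

Independently for each row $i$ under consideration, draw $a_i$ uniformly from $I_\ell$. Also draw an independent $\epsilon_i$, equal to $1,-1,0$ with probabilities $\frac14,\frac14,\frac12$.

- If $\epsilon_i\ne0$, draw $(z_t)_{t\in T_i}$ as independent signs with means $\epsilon_i\mu_i(a_i,j_t)/20$.
- If $\epsilon_i=0$, set $(z_t)_{t\in T_i}=\operatorname{sign}(g)$.

All remaining coordinates of $z$ are independent fair signs.

Within a row, the law of $z$ is invariant under negation, so its odd moments vanish. For distinct $t,t'\in T_i$, we have $\mathbb Ez_tz_{t'}=\frac12H_{tt'}-\frac12H_{tt'}=0$. Thus each row is 3-wise uniform, and different rows are independent.

**Permuting the rows.** Let $\pi$ exchange $i$ and $a_i$ whenever $\epsilon_i=1$, $a_i\le n$, and no other row drew $a_i$. These transpositions are disjoint, because the sets $I_{\ell-1}\cup I_\ell$ are disjoint for levels of equal parity. Therefore $X'_{ij}=X_{\pi(i)\sigma(j)}$ belongs to $\mathcal F$.

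Given the variables of row $i$, the probability that no other row drew $a_i$ is $\alpha_\ell$. For $t\in T_i$, equation (8) and $\mathbb E[z_t\mid S]=0$ now give
$$\mathbb E[\delta_{j_t}z_tX'_{ij_t}\mid S]=\tfrac12\,\mathbb E\big[z_t(\widetilde X_{\pi(i)j_t}-\widetilde X_{ij_t})\mid S\big]=\frac12\cdot\frac{\alpha_\ell}4\cdot\frac{\gamma_{ij_t}}{20}.$$
All other observations contribute zero. By (10), (9) and (7),
$$\frac1s\,\mathbb E\sum_t\delta_{j_t}z_tX'_{i_tj_t}\ge\sum_\ell\frac{\alpha_\ell}{640}\langle M^\ell,\widetilde X\rangle_{\mathbf p}\ge\frac1{1280}\sum_\ell\langle M^\ell,X\rangle_{\mathbf p}.$$
Lemma 1 with $\varepsilon=1/2$ proves (6). The argument did not use $n\ge m$, so it also applies after transposition.

**From the main inequality to the theorem.** For a matrix $X$ on a block $B$, let
$$\kappa_B(X)=\min_Z\big\{\|X-Z\|_{1,\mathbf p}+\theta_B\|Z\|_{\mathrm{tr}(p,q)}\big\}.$$
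This is an infimal convolution of two norms, so its dual unit ball is the intersection of theirs:
$$\kappa_B(X)=\max\big\{\langle M,X\rangle_{\mathbf p}:\ |M_{ij}|\le1,\ \|p^{1/2}Mq^{1/2}\|_{\mathrm{op}}\le\theta_B\big\}.\tag{11}$$

Let $X^\circ$ be obtained from $X_B$ by centering its rows and then its columns, using the weights $q$ and $p$ on $B$. This operation multiplies $p^{1/2}X_Bq^{1/2}$ on each side by an orthogonal projection of corank one. It is therefore self-adjoint for $\langle\cdot,\cdot\rangle_{\mathbf p}$ and does not increase the weighted operator norm. It increases the largest absolute entry by a factor of at most $4$. Moreover, $X_B-X^\circ$ has rank at most $2$ and weighted Frobenius norm at most $1$.

Take $M$ optimal in (11) for $X^\circ$, and extend $M^B=M^\circ/4$ by zero. Then $\langle M^B,X\rangle_{\mathbf p}=\kappa_B(X^\circ)/4$. So $M^B$ satisfies the conditions in (5), and
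$$\kappa_B(X_B)\le4\langle M^B,X\rangle_{\mathbf p}+2\theta_B.\tag{12}$$

At level zero, $M^B=0$. Split the other blocks into four families, according to shape and parity, and apply (6) or its transpose to each. By (4), $\log(Ns)\le s/d\le n$. Summing (12) proves the theorem for dyadic blocks.

For the single block under uniform sampling, choose the largest $\ell$ with $2^{\ell+1}-1\le n$. Condition (4) forces $n\ge3$, so $\ell\ge1$, and $2^\ell>n/4$. Divide the rows into at most four sets of at most $2^\ell$ rows each. For each set, relabel the rows so that it lies in $I_\ell$. Then apply (12) and (6) to that horizontal strip, with $\theta_B$ replaced by $\sqrt{2^\ell/s}\ge\frac12\sqrt{n/s}$. The sum of the resulting matrices is the required $Z$. ∎

### A.1 Proof of Lemma 1

Let $D=2\lceil C_1\varepsilon^{-3/2}\log(Ns)\rceil$, where $C_1$ is a large absolute constant. Choose the constant in the hypothesis so that $D\le2^{-20}s/d^5$.

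**Making the signs $D$-wise uniform.** Call a nonempty set of at most $D$ observations a *tangle* if each row it meets contains at least four of its members, and each column group it meets contains at least two.

Expose a fixed set of $l\le D$ observations in order. If it is a tangle, at least $3l/4$ of them repeat an earlier row, and at least $l/2$ repeat an earlier group. A row repeat has conditional probability at most $ld/s$, and a group repeat at most $2ld/s$. Rows and columns are independent. Summing over the positions of the repeats, the expected number of tangles of size $l$ is at most
$$\binom sl\,4^l\Big(\frac{ld}s\Big)^{3l/4}\Big(\frac{2ld}s\Big)^{l/2}\le16^l\Big(\frac{ld^5}s\Big)^{l/4}\le2^{-l}.$$
So in expectation at most $\sum_ll2^{-l}\le2$ observations belong to tangles.

Let $\nu'_t$ be a fresh fair sign for these observations, and let $\nu'_t=\delta_{j_t}z_t$ for the others. Given $S$, the vector $\nu'$ is $D$-wise uniform. Indeed, a nonempty set of at most $D$ indices that contains no fresh sign is not a tangle. It therefore meets some group exactly once, or some row between one and three times. In both cases the product of its signs has mean zero. Also,
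$$\mathbb E\sum_t\nu'_tX'_{i_tj_t}\ge\mathbb E\sum_t\delta_{j_t}z_tX'_{i_tj_t}-2.\tag{13}$$

**Passing to independent signs.** We use the following special case of [13, Main Theorem 1].

> There are absolute constants $c_1,c_2>0$ with the following property. Let $D\ge2$ be even. Let $x,y$ be uniform on two finite lists of sign vectors, with repetitions allowed, and suppose both are $D$-wise uniform. Let $F_y$ be affine functions with $F_y(x)\in[0,1]$ for all listed $x,y$. If $\mathbb E_yF_y(\rho^2y)\le-\zeta$ for some $0<\rho<1$ and $\zeta>0$, then the matrix $(F_y(x))$ satisfies
> $$\zeta\exp\big(c_1(D/2)(1-\rho)^{3/2}\big)\le c_2\,(\operatorname{rank}_{\mathrm{psd}})^2.$$

We also use the factorization theorem [18; 13, Theorem 2.4]. If a set has size at most $N'$, then any matrix obtained by evaluating affine functions nonnegative on the set at points of the set has positive semidefinite rank at most $N'+1$.

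Fix $S$ and a relaxation $K\supseteq\mathcal F$ of size at most $N$. Project $K$ onto the $s$ sampled coordinates and intersect with $[-1,1]^s$. The resulting set $K'$ has size at most $N+2s$ and contains the projection of $\mathcal F$. Let $h(\nu)=\sup_{v\in K'}\langle\nu,v\rangle$, and put $b=\mathbb Eh(\nu)+3\sqrt{sD}$ for fair independent signs $\nu$. We claim that
$$(1-\varepsilon)\,\mathbb Eh(\nu')\le b+2.\tag{14}$$
We may assume $b\le s$.

Let $G=\{\nu:h(\nu)\le b\}$. The bounded differences inequality gives $\mathbb P(G^c)\le e^{-9D/2}$. We first show that $G$ supports a $D$-wise uniform law. Otherwise, separation gives a mean-zero polynomial $f$ of degree at most $D$ that is positive on $G$. Using $\|f\|_2\le e^D\|f\|_1$ [19, Theorem 9.22], we obtain the contradiction
$$\|f\|_1=2\,\mathbb Ef_-\le2\|f\|_2\,\mathbb P(G^c)^{1/2}\le2e^{-5D/4}\|f\|_1<\|f\|_1.$$

The $D$-wise uniform laws supported on a given set form a rational polytope. We can thus choose a list of vectors $x\in G$, and a list of vectors $y$ with $\mathbb Eh(y)\ge\mathbb Eh(\nu')$, both $D$-wise uniform. For each $y$, choose $v_y\in K'$ with $\langle y,v_y\rangle\ge h(y)-1$, and set
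$$F_y(x)=\frac{b-\langle x,v_y\rangle}{2s}\in[0,1].$$
This matrix has positive semidefinite rank at most $N+2s+1$.

If (14) fails, then $\mathbb E_yF_y((1-\varepsilon)y)\le-1/(2s)$. Take $\rho^2=1-\varepsilon$, so that $1-\rho\ge\varepsilon/2$. The cited theorem gives
$$\exp\big(c_1(D/2)(\varepsilon/2)^{3/2}\big)\le2sc_2(N+2s+1)^2,$$
which is false for large $C_1$. This proves (14).

Finally, $h(\nu')\ge\sum_t\nu'_tX'_{i_tj_t}$, and the right side does not depend on $K$. Also $\mathbb Eh(\nu)/s$ is at most the Rademacher complexity of $K$ on $S$. Take the infimum over $K$ in (14), average over $S$, and apply (13). ∎

### A.2 Proof of Lemma 2

We use a weighted form of column selection by Grothendieck factorization, a method of Bourgain, Kashin and Tzafriri; see [16]. Let $\Omega=s\,\mathbb Ew_1$. If $\Omega=0$, take $T$ empty. Otherwise, let $\Gamma$ be the full Gram matrix, and put
$$\Phi=\max_{x\in\{\pm1\}^s}\Big\|\sum_tx_t\sqrt{w_t}\,v_t\Big\|_2=\sup_{\|u\|_2\le1}\sum_t\sqrt{w_t}\,|\langle u,v_t\rangle|.$$
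For fixed $u$, Cauchy–Schwarz bounds the mean of the last sum by $\sqrt\Omega$. Symmetrization and contraction [20, Theorem 4.12], each costing a factor of two, give
$$(\mathbb E\Phi^2)^{1/2}\le\sqrt\Omega+4\Big(\mathbb E\Big\|\sum_t\nu_t\sqrt{w_t}\,v_t\Big\|_2^2\Big)^{1/2}\le5\sqrt\Omega.$$

By semidefinite duality and Grothendieck's inequality,
$$\inf_{\operatorname{diag}(\lambda)\succeq\Gamma}\sum_tw_t\lambda_t=\max_{U\succeq0,\ U_{tt}=w_t}\langle\Gamma,U\rangle\le K_G\Phi^2.$$
We can therefore choose feasible $\lambda\ge0$ with $\mathbb E\sum_tw_t\lambda_t\le50\,\Omega$. Let $T=\{t:\lambda_t\le100\}$. Then $\Gamma_{TT}\preceq100I$ and $\mathbb E\sum_{t\notin T}w_t\le\Omega/2$. ∎

## B Proof of Theorem 3

Write $L=\sum_BL_B$ and $\widehat L=\sum_B\widehat L_B$, according to the block containing the observation. Let $\operatorname{pen}(Z)$ be the penalty in (3).

**Estimation.** Fix an active block and drop the subscript from $k,P,\theta,\eta$, so that $k=sP\eta^2$. Let
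$$G=\sup_{\|Z\|_B\le1}\ \sum_{t:(i_t,j_t)\in B}\nu_tZ_{i_tj_t}.$$
If $\|u\|_{\mathcal R}\le1$, then $\sum_ip_iu_i^2\le2p(I)$ and $\|u\|_\infty^2\le1/\eta$. The analogous bounds hold when $\|v\|_{\mathcal C}\le1$. Hence the variables
$$\xi_t=\eta\,\nu_tu_{i_t}v_{j_t}\mathbf 1\{(i_t,j_t)\in B\}$$
are independent and symmetric, with $|\xi_t|\le1$ and $\mathbb E\xi_t^2\le4k/s$. It follows that $\mathbb E\exp(\sum_t\xi_t)\le e^{4k}$.

Each of the two unit balls has a $\frac14$-net, in its own norm, with at most $9^{2k}$ points. The supremum of a bilinear form is at most twice its maximum on these nets. By (2) and $2K_G\le4$,
$$\mathbb Ee^{\eta G/4}\le9^{4k}e^{4k}\le e^{13k},\qquad\text{so}\qquad\mathbb E(\eta G/4-14k)_+\le e^{-k}.$$

Symmetrization and one-sided contraction remain valid with a deterministic penalty inside the supremum. They give
$$\mathbb E\sup_{\|Z\|_B\le1/\eta}\big[L_B(Z)-\widehat L_B(Z)-112P\eta\|Z\|_B\big]\le\frac1\eta\,\mathbb E\Big(\frac{2G}s-112P\eta\Big)_+\le\frac{8P}ke^{-k}.$$
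Since $P\le2kd/s$, the sum of these bounds over all blocks is at most $Cd/s$. On inactive blocks $\widehat X$ is zero, so $L_B-\widehat L_B$ has mean zero there. For every fixed feasible $Z'$, optimality of $\widehat X$ now yields
$$\mathbb EL(\widehat X)\le\mathbb E\big[\widehat L(\widehat X)+\operatorname{pen}(\widehat X)\big]+Cd/s\le L(Z')+\operatorname{pen}(Z')+Cd/s.\tag{15}$$

**Approximation.** Given any $Z$, we construct $Z'$ block by block. Let $\tau=\|Z_B\|_{\mathrm{tr}(p,q)}/\sqrt P$, so that $P\eta\tau=\theta\|Z_B\|_{\mathrm{tr}(p,q)}$.

If $B$ is inactive, take $Z'_B=0$, with loss at most $P<2\theta$. If $B$ is active and $2\tau>1/\eta$, again take $Z'_B=0$, with loss at most $P\le2P\eta\tau$.

Otherwise, a singular value decomposition gives $Z_B=UV^\top$ with
$$\sum_i\frac{p_i}{p(I)}\|U_{(i)}\|^2=\sum_j\frac{q_j}{q(J)}\|V_{(j)}\|^2=\tau.$$
Set to zero every row of $U$ or $V$ with squared norm greater than $\tau/\eta$, and let $Z'_B$ be the new product. By (1), $\|Z'_B\|_B\le2\tau\le1/\eta$. By Markov's inequality, the entries set to zero have probability at most $2\eta P\le2\theta$. The loss on those entries is at most one.

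In every case, the loss plus penalty of $Z'_B$ is at most
$$L_B(Z)+224\,\theta\|Z_B\|_{\mathrm{tr}(p,q)}+2\theta.$$
Summing over blocks in (15) completes the proof. ∎

## C Proof of Theorem 4

**Upper bound.** A matrix in $\mathcal F_W$ with type frequencies $(r,c)$ has trace norm $\sqrt{nm}\,\|W\|_{\mathrm{tr}(r,c)}$. By uniform continuity in $(r,c)$, the class lies in a trace norm ball of radius $\sqrt{nm}\,(\|W\|_{(\mathcal R,\mathcal C)}+o(1))$. This ball has size at most $n+m$. It therefore suffices to prove that
$$\mathbb E\|\Xi\|_{\mathrm{op}}\le(1+o(1))\sqrt{s/m},\qquad\text{where }\ \Xi=\sum_t\nu_te_{i_t}e_{j_t}^\top.$$

By binomial tail bounds, the following hold with probability $1-o(1/s)$: each column has at most $(1+o(1))s/m$ observations, each row at most $2s/n$, and each entry at most $\log m$. Condition on such an $S$.

The rows $\xi_i$ of $\Xi$ are independent, and $\|\xi_i\|^2\le2(s/n)\log m$. Also, $\sum_i\mathbb E\xi_i\xi_i^\top$ is the diagonal matrix of column counts. The matrix Chernoff bound [21, Theorem 5.1.1] gives, for every $u>0$,
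$$\mathbb E_\nu\|\Xi\|_{\mathrm{op}}^2\le\frac{e^u-1}u(1+o(1))\frac sm+\frac{2s\log^2m}{un}.$$
Take $u=1/\log m$. The exceptional samples contribute $o(1)$ to $\mathbb E\|\Xi\|_{\mathrm{op}}$, since $\|\Xi\|_{\mathrm{op}}\le s$.

**Lower bound.** Fix $r\in\mathcal R$ and $c\in\mathcal C$, and discard types of weight zero. Fix $g$ with frequencies $c+O(1/m)$. Choose a matrix $O$ with $\|O\|_{\mathrm{op}}\le1$ and $\langle O,r^{1/2}Wc^{1/2}\rangle=\|W\|_{\mathrm{tr}(r,c)}$.

Let $n_{iy}$ count the observations in row $i$ whose column has type $y$. With probability $1-o(1)$, we have $n_{iy}=(1+o(1))c_ys/n$ simultaneously for all $i,y$. Off this event, use independent fair signs $z$ and a fixed $X'\in\mathcal F_W$. On it, proceed independently for each row $i$.

Draw a type $f(i)\sim r$, a fair sign $\epsilon_i$, and a vector $\omega$ of fair signs indexed by column types, all independently. Set
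$$\phi=\epsilon_i\,r_{f(i)}^{-1/2}\,O_{(f(i))}+(I-O^\top O)^{1/2}\omega,$$
viewing the row of $O$ as a column vector. Then $\phi$ is symmetric, it is bounded uniformly in $m$, and $\mathbb E\phi\phi^\top=I$.

For a scale $h_y\in[\sqrt{n_{iy}-1},\sqrt{n_{iy}}]$, round $h_y\phi_y$ without bias to one of its two neighbors in $\{-n_{iy},-n_{iy}+2,\dots,n_{iy}\}$. Do this independently across $y$, and call the result $H_y$. This is possible for large $m$. The moment $\mathbb EH_y^2$ is continuous in $h_y$ and lies in $[h_y^2,h_y^2+1]$. So we can choose $h_y$ with $\mathbb EH_y^2=n_{iy}$.

Given $H$, draw the signs $z_t$ of each type $y$ uniformly subject to having sum $H_y$, independently across types. Two signs of the same type have correlation
$$\frac{\mathbb EH_y^2-n_{iy}}{n_{iy}(n_{iy}-1)}=0.$$
Signs of different types are uncorrelated because $\mathbb EH_yH_{y'}=0$. The law is invariant under negation, so it is 3-wise uniform.

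Use singleton column groups, and put $X'_{ij}=\epsilon_i\delta_jW_{f(i)g(j)}$. Row $i$ contributes to $\mathbb E[\sum_t\delta_{j_t}z_tX'_{i_tj_t}\mid S]$ the amount
$$\mathbb E\Big[\epsilon_i\sum_yW_{f(i)y}H_y\Big]=\sum_{x,y}\sqrt{r_x}\,h_yW_{xy}O_{xy}=\sqrt{s/n}\,\big(\|W\|_{\mathrm{tr}(r,c)}+o(1)\big).$$

By Hoeffding's inequality, $X'\in\mathcal F_W$ except with probability $\exp(-\Omega(m^{1/3}))$. On that event, replace $X'$ by a fixed member of the class, at negligible cost.

Here $d=s/m$, so the hypothesis of Lemma 1 holds for each fixed $\varepsilon$ and large $m$. Its error term is $o(\sqrt{n/s})$. Therefore
$$\liminf_{m\to\infty}\sqrt{s/n}\cdot\mathrm{Rad}_N(\mathcal F_W)\ge(1-\varepsilon)\|W\|_{\mathrm{tr}(r,c)}.$$
Let $\varepsilon\to0$ and take the supremum over $r$ and $c$. ∎

## D Proof of Proposition 1

Let $Q=\lceil(s/n)^{1/k}\rceil$, so that $Q^k\le2^ks/n\le n$. Assign each vector in $\{0,\dots,Q-1\}^k$ to $\lfloor n/Q^k\rfloor$ indices, and write $x_i$ for the vector of index $i$. At least half the indices are assigned. Put $x_i=0$ for the others.

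Let $f(u)=\cos(2\pi u/Q)$. Set $M_{ij}=f(\langle x_i,x_j\rangle)$ when both indices are assigned, and $M_{ij}=0$ otherwise. Orthogonality of the characters of $\mathbb Z_Q^k$ gives
$$\|M\|_{\mathrm{op}}/n\le Q^{-k/2}\le\sqrt{n/s},\qquad\langle M,M\rangle_{\mathbf p}\ge1/8.$$

For $0\le u\le kQ^2$,
$$f(u)=1+\frac12\int_0^{kQ^2}f'(\tau)\operatorname{sign}(u-\tau)\,d\tau,\qquad 1+\frac12\int_0^{kQ^2}|f'|\le3kQ.$$
The all-ones matrix belongs to $\mathcal S_k$, and so does $(\operatorname{sign}(\langle x_i,x_j\rangle-\tau))_{ij}$ for every non-integer $\tau$. Hence some $X\in\mathcal S_k$ has $|\langle M,X\rangle_{\mathbf p}|\ge1/(24kQ)$. By (11) for the single block,
$$\kappa_B(X)\ge\frac1{48k}\Big(\frac ns\Big)^{1/k}.$$
Theorem 2 now gives the result. ∎
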